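\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Fill}{\textsc{Fill}}

\title{Growing a Federation without Knowing\\ Its Costs or Its Learning Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A federated learning (FL) system attracts clients only after other clients have contributed data, so the server must pay to get it started. The known payment schemes for this network effects game are computed from every client's cost and from the utility of coalitions that have not yet formed. A server usually knows neither. In this work, we determine the price of this ignorance up to a constant factor. Consider $M$ myopic clients who share an arbitrary non-decreasing learning curve and whose data sizes differ by a factor of at most $\Delta$. We give a deterministic scheme that sees only the data sizes, the utility of the current model, and which of its offers are accepted. For every coalition size simultaneously, it reaches that size while paying $O(\log\log\min\{M,\Delta\})$ times the minimum payment of a fully informed server. This is optimal, even among randomized schemes that are given all of the costs or, alternatively, the whole learning curve. Finally, when clients fall into $k$ groups with different learning curves, we show that the optimal deterministic ratio is $\Theta(k+\log\log\min\{M,\Delta\})$.
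\end{abstract}

\section{Introduction}
In federated learning (FL), clients train a common model on data that stays with its owners \cite{mcmahan}. Taking part is costly, and the benefit depends on how much data the others bring. A federation that would serve everyone well can therefore fail to start.

Hu, Ngo, Zheng, Smith and Wu \cite{hu} model this situation as a network effects game and ask for the smallest payment that moves an empty coalition to the largest equilibrium. They propose to pay enough clients to reach the next tipping point, let the coalition grow on its own, and repeat. To locate a tipping point, however, the server needs the clients' costs and the utility of models trained on data that it does not have. Costs reflect private concerns. The future of the learning curve may be unknown to everyone, in which case no mechanism can elicit it. Indeed, the utility oracle of \cite{hu} reports only on the coalition at hand.

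This leaves the server with a hard choice when data sizes differ. A few small, cheap clients may restart a stalled coalition, only for it to stall again. A large, expensive client may carry it past many tipping points, or may turn out to have been unnecessary. The server cannot even list its options, since it learns that a client is available at a price only by paying that price.

In this work, we show that a server that knows neither the costs nor the curve can do almost as well as one that knows both. Let $M$ be the number of clients, let $\Delta$ be the ratio of the largest data size to the smallest, and let $W=\min\{M,\Delta\}$. Throughout, $\log\log W$ stands for $\log_2\log_2\max\{W,4\}$. \textbf{Our contributions} are as follows.
\begin{itemize}[leftmargin=*]
\item We give a deterministic posted-payment scheme that reaches every coalition size, and hence every equilibrium, at $O(\log\log W)$ times the full-information optimum (Section~\ref{sec:upper}). In comparison, paying from one tipping point to the next can lose a factor $\Omega(\sqrt M)$ even with full information.
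\item We prove a matching lower bound for randomized schemes (Section~\ref{sec:lower}). It holds if only the curve is unknown, and also if only the costs are unknown. Up to a constant, lacking both is thus no worse than lacking either.
\item For $k$ groups of clients with separate learning curves, we show that the optimal deterministic ratio is $\Theta(k+\log\log W)$.
\end{itemize}

\section{Related work}
\paragraph{Incentives in federated learning.}
Our game and payment objective come from \cite{hu}, which treats full information: it gives a minimum-payment schedule for equal data sizes and a sequence of knapsack problems for unequal ones. Li et al.\ \cite{li} design a welfare-maximizing mechanism for FL with non-monotone network effects, starting from an explicit formula for the generalization error. Other work studies stable coalitions \cite{donahue} and the amount of data that clients contribute \cite{blum,karimireddy}. We know of no earlier worst-case guarantee on the payment needed to start a federation when its learning curve and costs are unknown.

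\paragraph{Network effects.}
Our benchmark is a divide-and-conquer contract \cite{segal,winter}, which pays each agent just enough to join given its predecessors. Such contracts have been characterized for several kinds of heterogeneous agents with known payoffs \cite{bernstein,halac,chan}. Park \cite{park} studies inducements under private preferences in a Bayesian model. Weber \cite{weber} studies subsidies for adoption dynamics and estimates the model's parameters in a trial period. We assume no prior and no functional form.

\paragraph{Online covering and scheduling.}
With a linear curve and the full population as target, our benchmark is single-machine total tardiness with time reversed \cite{lawler}. Epstein et al.\ \cite{epstein} sequence jobs on a machine of unknown speed, for the different objective of weighted completion time. Our update rule, a multiplicative term plus a small uniform term, is adapted from online covering \cite{buchbinder,gupta}. Those algorithms are shown each constraint and lose a logarithm of the number of variables in it. Our server is shown no constraint. The main step is to derive one, with only $O(\log W)$ terms, from the clients already recruited. Our lower bound uses a version of Meyerson's hard distribution for the parking permit problem \cite{meyerson}; see \cite{coester} for sharp bounds on that problem and \cite{fotakis} for its use in online clustering. What we add is an analysis for items that get cheaper as they near expiry, and the two embeddings into the participation game.

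\section{Problem Formulation and Preliminaries}
In this section, we recall the game of \cite{hu}, specify what the server observes, and state our main result.

\subsection{The Participation Game}
\paragraph{Clients and utility.}
Client $i\in[M]$ has a public size $n_i>0$ and a private cost $c_i$. A coalition $S$ has size $n(S)=\sum_{i\in S}n_i$. The utility of the model of a coalition of size $K$ is $U(K)$, where the \emph{learning curve} $U$ is any non-decreasing function. As in the payment problem of \cite{hu}, a client compares its cost with the utility at the current size. Until Section~\ref{sec:real}, costs and utilities are integers, measured in the smallest unit of currency.

A common curve does not require equal gains from joining, because the value of a client's local model can be counted as part of $c_i$. Sizes may also be effective sample sizes. For example, take the mean estimation problem of \cite{hu} with a Gaussian prior of precision $\lambda$ on the global mean. If a client with $s$ samples is given size $(1/s+\sigma_\theta^2)^{-1}$, then the posterior mean has error $1/(\lambda+K)$.

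\paragraph{Equilibria.}
Without payments, the size evolves by $K\mapsto h(K)=\sum_{i:c_i\le U(K)}n_i$, and an equilibrium is a fixed point of $h$. The map $h$ is non-decreasing and has finite range. Hence, from any size that is at least an equilibrium $K^*$, the unsubsidized dynamic converges to an equilibrium that is at least $K^*$. It therefore suffices to study the payment needed to reach a given size.

\subsection{Payment as an Online Problem}
\paragraph{What the server observes.}
The coalition $S$ starts empty. An oracle reports the current \emph{level} $u=U(n(S))$. The server repeatedly offers a payment $p\ge0$ to some client $i\notin S$, who accepts exactly when $u+p\ge c_i$. Offers are binding: a client who accepts joins $S$ and is paid $p$, and the level is updated. A client who rejects may be approached again. The level never falls, so the terms remain acceptable to every member.

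\begin{definition}[Optimal payment]
For a target $0<T\le n([M])$, let
\[
\OPT(T)=\min\ \sum_{r=1}^{q}\big(c_{i_r}-U(n_{i_1}+\dots+n_{i_{r-1}})\big)^+,
\]
where the minimum is over sequences $i_1,\dots,i_q$ of distinct clients of total size at least $T$. A scheme has \emph{competitive ratio} $\gamma$ if, on every instance and for every $T$, it reaches size at least $T$ having paid at most $\gamma\cdot\OPT(T)$ in expectation.
\end{definition}

The scheme is not told $T$. This matters because an uninformed server does not know where the equilibria are. It also lets one guarantee cover both problems in \cite{hu}: the server reaches the largest equilibrium cheaply, and by the time it has spent more than $\gamma B$, it has passed every equilibrium that a budget of $B$ could buy.

\paragraph{Example: paying up to the next tipping point.}
Let $m\ge2$ and $U(K)=\lfloor K/m\rfloor$. There are $m$ clients of size $1$ at each of the costs $1,\dots,m$, and one client of size $m$ and cost $2m$. The equilibria are $0,m,\dots,m^2$. The cheapest way from each to the next is to pay $1$ to each of $m$ small clients, so the knapsack scheme of \cite{hu} pays $m^2$ in total. Paying $2m$ to the large client at the start brings in everyone else for free. The ratio is at least $\sqrt{M-1}/2$.

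\begin{theorem}[Price of unknown costs and utility]\label{thm:main}
Over instances with at most $M$ clients and size ratio at most $\Delta$, the optimal competitive ratio is $\Theta(\log\log\min\{M,\Delta\})$. A deterministic scheme attains it without knowing the costs or the curve. The lower bound holds for randomized schemes that know either one.
\end{theorem}

This follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. All proofs are in the appendix.

\section{Payment with Unknown Costs and Unknown Utility}\label{sec:upper}
A client recruited at level $u<c_i$ must be paid $c_i-u$, which is the number of integers in $(u,c_i]$. We may thus view the server as renting the client, at a price of one per level, until the client would have joined anyway. The server has to decide how many clients to rent and how far ahead to commit. We first show how to carry out such a decision without knowing the costs. We then show how to improve it when the coalition stalls.

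\subsection{Recruiting through Slots}
A \emph{slot} $\sigma$ is created at some level $u_\sigma$ with an integer \emph{horizon} $e_\sigma>u_\sigma$. Its \emph{length} is $e_\sigma-u_\sigma$. Given the current level $u$, we go through the slots in increasing order of horizon, breaking ties by creation time. Each slot \emph{takes} the largest client with $u<c_i\le e_\sigma$ that no earlier slot took, if there is one, breaking ties by index. Let $A$ be the set of clients taken. This set depends on the level and the slots, but not on who is already a member.

\paragraph{The procedure \Fill.}
The server first offers $0$ to every outsider. Then, for each slot in order, it scans the untaken clients from largest to smallest until it finds one with $u<c_i\le e_\sigma$. It tests an outsider by offering $1,2,\dots,e_\sigma-u$ in turn, so that acceptance reveals $c_i$. It needs no offer to test a member, whose cost is either known or at most $u$. Whenever the level changes, the procedure starts over. This happens at most $M$ times, and at the end
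\begin{equation}\label{eq:fill}
S\supseteq\{i:c_i\le u\}\cup A .
\end{equation}

\begin{lemma}[Cost of slots]\label{lem:slots}
If all offers are made by \Fill, then at any time the total payment is at most the total length of the slots created so far.
\end{lemma}

\subsection{Learning from a Stalled Coalition}
For an integer $v>u$, let $Z(v)$ be the number of slots with horizon at least $v$. The server also keeps a fractional plan $Y:\mathbb Z\to\mathbb R_{\ge0}$ of finite support, such that
\begin{equation}\label{eq:inv}
Y\text{ is non-increasing on }\{v>u\},\qquad Z(v)\ge\lfloor Y(v)\rfloor\ \text{ for all }v>u .
\end{equation}
The \emph{frontier} is $f=\min\{v>u:Y(v)<1\}$. After \Fill, let $b_\sigma$ be the size of the client taken by $\sigma$, or $0$ if there is none. The \emph{marginal size} at $v>u$ is
\[
a(v)=\min\{b_\sigma:e_\sigma\ge v\}.
\]
The server can compute this function. It is non-decreasing, and it is finite for $v<f$.

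\paragraph{Checkpoints.}
Let $J=\lceil\log_2W\rceil+1$. If $f=u+1$ or $a(f-1)=0$, there are no checkpoints. Otherwise there are $J$ of them, with weights and positions
\[
w_j=2^{-j}a(f-1),\qquad v_j=\min\{v>u:a(v)>w_j/2\},\qquad j=0,\dots,J-1 .
\]
Positions may coincide, and all lie in $(u,f)$. The next lemma says that any set of clients below the frontier with more data than $A$ must be well represented at the checkpoints. This includes sets whose costs the server has never seen.

\begin{lemma}[Certificate]\label{lem:cert}
Suppose \eqref{eq:inv} holds. Let $O$ be any set of clients with costs in $(u,f)$, and let $m_j=|\{i\in O:c_i\ge v_j\}|$. Then
\[
n(O)-n(A)\le\sum_j w_j\Big(m_j-\frac{Y(v_j)}{16}\Big).
\]
\end{lemma}

\subsection{The Payment Scheme}
Algorithm~\ref{alg} advances the frontier and raises the plan around the checkpoints. It preserves \eqref{eq:inv}: exploring raises the first value below $1$, investing adds a constant on an initial segment of $\{v>u\}$, and the last step restores $Z\ge\lfloor Y\rfloor$.

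\begin{algorithm}[ht]
\caption{Payment with unknown costs and utility}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} sizes $n_1,\dots,n_M$. Start with $Y\equiv0$ and no slots, and set $d=J$.
\FOR{round $1,2,\dots$}
\STATE Run \Fill. Compute the frontier $f$ and the checkpoints at the resulting level $u$.
\STATE Let $R=\sum_jw_jY(v_j)$, and give each checkpoint the share $\beta_j=w_jY(v_j)/R+1/d$.
\STATE \textbf{Explore:} set $Y(f)=1$.
\STATE \textbf{Invest:} for each checkpoint $j$, add $\beta_j/(v_j-u)$ to $Y(z)$ for all $z\in(u,\,2v_j-u]$.
\WHILE{some $v>u$ has $Y(v)\ge Z(v)+1$}
\STATE Create a slot with horizon $2v-u$.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Cost of a round]\label{lem:round}
The slots created in the first $r$ rounds have total length at most $20r$.
\end{lemma}

It remains to count rounds. If the optimal solution is renting a client beyond the frontier, exploring makes progress. Otherwise, Lemma~\ref{lem:cert} shows that the plan lags behind a constant multiple of the optimum at some checkpoints. Informally, the uniform shares bring the plan within a factor $J$ of the optimum at constant overhead, and the proportional shares close the gap in $O(\log J)$ doublings.

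\begin{theorem}[Upper bound]\label{thm:upper}
Algorithm~\ref{alg} has competitive ratio $20\,(1+64\log_2(66J))=O(\log\log W)$.
\end{theorem}

\subsection{Extension: when clients have different learning curves}\label{sec:groups}
Suppose the clients form $k$ known groups, and group $g$ has its own unknown non-decreasing curve $U_g$. Every curve is a function of the size of the whole coalition, and the oracle reports each group's level. Acceptance and $\OPT$ are defined with each client's own curve. The case $k=M$ allows arbitrary individual curves.

The server keeps separate slots, a plan, a frontier and checkpoints for each group, and \Fill\ starts over when any level changes. We make three changes to Algorithm~\ref{alg}. We set $d=kJ$. The sum $R$ runs over the checkpoints of all groups. Exploring sets $Y(f)$ to $\min\{1,Y(f)+1/k\}$ in every group. For $k=1$ this is the original scheme.

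\begin{theorem}[Several learning curves]\label{thm:groups}
Let $\rho=k+64\log_2(66kJ)$. The scheme above has competitive ratio $20\rho=O(k+\log\log W)$.
\end{theorem}

\subsection{Extension: real values and the number of offers}\label{sec:real}
Raising offers by one unit at a time can be slow. Working on a price grid whose spacing doubles from phase to phase removes this problem, along with the integrality assumption.

\begin{corollary}\label{cor:real}
Let costs and utilities be real, and fix any $B_0>0$. There is a deterministic scheme that, for every $T$, reaches size $T$ having paid at most $164\rho\bar B$ and made $O\big(\rho^2M^3\log(2\bar B/B_0)\big)$ offers, where $\bar B=\max\{\OPT(T),B_0\}$.
\end{corollary}

\section{Limits of Payment under Partial Information}\label{sec:lower}
We now show that the doubly logarithmic loss is unavoidable. In the hard instances, the coalition stalls at a random set of levels that is clustered at many scales. Large clients are a bargain inside unusually dense clusters, but the history does not reveal whether the current cluster will continue. The stalls can be hidden in the learning curve. They can also be hidden in the costs of a few clients within a large crowd.

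\begin{theorem}[Either unknown suffices]\label{thm:lower}
Over instances with one learning curve, at most $M$ clients and size ratio at most $\Delta$, every randomized scheme has competitive ratio $\Omega(\log\log\min\{M,\Delta\})$ in each of the following settings:
\begin{enumerate}[label=(\alph*),nosep]
\item the server knows all costs but not the curve;
\item the server knows the curve but not the costs.
\end{enumerate}
This holds even if the target is known to be the full population, which is an equilibrium.
\end{theorem}

The dependence on the number of groups is also necessary for deterministic schemes.

\begin{theorem}\label{thm:lowerk}
With at most $k\le M$ learning curves, the optimal deterministic competitive ratio is $\Theta(k+\log\log\min\{M,\Delta\})$.
\end{theorem}

\section{Discussion}
We have determined how much a server loses by starting a federation without knowing its costs or its learning curve. The loss is doubly logarithmic in the spread of the data sizes. When that spread is bounded, the loss is a constant, however many clients there are. The server never has to forecast a tipping point.

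Our results have limitations. We have not optimized the constants, which are large. As in \cite{hu}, clients are myopic, and a client who anticipates higher offers could gain by waiting. Utility must be a monotone function of an additive, public size. Some knowledge of sizes is needed: if all costs are $1$, $U(K)=\1\{K\ge M\}$, and one client of size $M$ is hidden among clients of size $1$, then the server pays $(M+1)/2$ on average instead of $1$. We leave open how much randomization helps when there are many learning curves.

\appendix
\section{Appendix: Slots and the Certificate}
The three lemmas concern a single group. With several groups, Lemmas~\ref{lem:slots} and~\ref{lem:cert} apply to each group separately, and we prove Lemma~\ref{lem:round} for the total over all groups.

\paragraph{Proof of Lemma~\ref{lem:slots}.}
We first show that a client in $A$ stays in $A$ until the level reaches its cost. Compare a state at level $u$ with a later state, which has level $u'\ge u$ and possibly more slots. Run the two assignments side by side through the later list of slots, letting the earlier assignment skip the new slots. Let $X$ and $X'$ be the sets of clients not yet taken whose costs exceed $u$ and $u'$, respectively.

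Initially $X'\subseteq X$, and every slot preserves this inclusion. This is clear if the slot takes nothing from $X$. Suppose it takes $i$ from $X$. If $i\in X'$, then $i$ is also its best choice in $X'$ and leaves both sets. If $i\notin X'$, then removing $i$ from $X$ does no harm. So $X'\subseteq X$ at the end, which proves the claim.

A client recruited at level $u_i$ for a positive payment belongs to the set $A$ of that moment and is paid $|\mathbb Z\cap(u_i,c_i]|$. Fix an integer $v$, and consider all paid clients with $u_i<v\le c_i$. When the last of them is recruited, the level is below $v$, so all of them belong to $A$. They are taken by distinct slots, and each of these slots has $u_\sigma<v\le e_\sigma$. Summing over $v$ proves the lemma. \qed

\paragraph{Proof of Lemma~\ref{lem:cert}.}
Sums over $\sigma$ below range over the slots with $e_\sigma>u$.

If $c_i>u$ and $i\notin A$, then $i$ was available to every slot with $e_\sigma\ge c_i$, so $n_i\le a(c_i)$. Now suppose $i$ is taken by $\sigma$. Then $a(e_\sigma)\le b_\sigma=n_i$. Every slot $\tau$ with $c_i\le e_\tau<e_\sigma$ chose while $i$ was available, so $b_\tau\ge n_i$. Hence $a(c_i)=a(e_\sigma)\le n_i$.

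Thus $n_i-a(c_i)$ is non-negative on $A$ and non-positive on $O\setminus A$, so its sum over $O$ is at most its sum over $A$. A slot that takes nobody has $a(e_\sigma)=0$. We obtain
\begin{equation}\label{eq:dual}
n(O)-n(A)\le\sum_{i\in O}a(c_i)-\sum_\sigma a(e_\sigma).
\end{equation}
If there are no checkpoints, the first sum is zero and we are done.

Otherwise, let $\alpha=a(f-1)$ and define
\[
\hat a(v)=\sum_{j:\,v_j\le v}w_j=\sum_{j:\,w_j<2a(v)}w_j .
\]
The weights are geometric, so $\hat a(v)\le4a(v)$. Each $i\in O$ has $a(c_i)\le\alpha$. If also $a(c_i)>2^{-J}\alpha$, then $w_j/2<a(c_i)\le w_j$ for some $j$, and so $a(c_i)\le\hat a(c_i)$.

The remaining clients of $O$ have $a(c_i)\le\alpha/(2W)$, and together they contribute at most $\alpha/2$ to \eqref{eq:dual}. If $W=M$, this is because there are at most $M$ of them. If $W=\Delta$, they contribute zero, because $\alpha$ and all other positive finite values of $a$ are client sizes.

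By \eqref{eq:inv}, some slot has horizon at least $f-1$, so $\alpha\le\sum_\sigma a(e_\sigma)$. Therefore
\[
n(O)-n(A)\le\sum_{i\in O}\hat a(c_i)-\frac12\sum_\sigma a(e_\sigma)
\le\sum_{i\in O}\hat a(c_i)-\frac18\sum_\sigma\hat a(e_\sigma)
=\sum_jw_j\Big(m_j-\frac{Z(v_j)}8\Big).
\]
Finally, $v_j<f$ gives $Y(v_j)\ge1$, so $Z(v_j)\ge\lfloor Y(v_j)\rfloor\ge Y(v_j)/2$. \qed

\paragraph{Proof of Lemma~\ref{lem:round}.}
A round has at most $d$ checkpoints, so its shares sum to at most $2$. Investing at checkpoint $j$ adds $2\beta_j$ to $\sum_zY(z)$, and exploring adds at most $1$ over all groups. After $r$ rounds, the plans therefore have total mass at most $5r$. It suffices to show that in each group the total length of the slots is at most $4\sum_zY(z)$.

When a slot is created at level $u$ because of the point $v$, let it \emph{charge} every integer $z$ with $(u+v)/2<z\le v$. The slot has length $2(v-u)$ and charges at least $(v-u)/2$ integers. Suppose $z$ is charged $q$ times, by slots created for the pairs $(u^1,v^1),\dots,(u^q,v^q)$ in this order. For each $p<q$,
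\[
v^q<2z-u^q\le2v^p-u^p ,
\]
so the $p$-th slot has horizon at least $v^q$. Just before the last slot was created, we thus had $Z(v^q)\ge q-1$, and so $Y(z)\ge Y(v^q)\ge q$. The value $Y(z)$ never decreases. Hence $z$ is charged at most $Y(z)$ times, as required. \qed

\section{Appendix: Analysis of the Payment Scheme}
\paragraph{Proof of Theorems~\ref{thm:upper} and~\ref{thm:groups}.}
We treat $k$ groups; Theorem~\ref{thm:upper} is the case $k=1$. Each group has its own copy of the integers, whose elements we call points. The symbols $u$, $f$ and $Y$ refer to the group of the client, checkpoint or point under discussion.

Fix $T$ and a sequence attaining $\OPT=\OPT(T)$. For a client $i$ in the sequence, let $K_i$ be the total size of its predecessors, and let $s_i$ be the level of its group at size $K_i$. Then $\OPT=\sum_i(c_i-s_i)^+$.

Call a round \emph{short} if $n(S)<T$ after its call to \Fill. Short rounds precede all others. We show that there are at most $\rho\cdot\OPT$ of them. The target is then reached by the end of the next call to \Fill, and Lemmas~\ref{lem:slots} and~\ref{lem:round} bound the payment by $20\rho\cdot\OPT$.

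\medskip\noindent\emph{Step 1: the optimum rents more data than the slots hold.}
In a short round, let $P$ consist of the clients in the optimal sequence with $K_i\le n(S)$. Then $n(P)>n(S)$. Indeed, either $P$ is the whole sequence and $n(P)\ge T$, or the next client has $K_i=n(P)>n(S)$. Let $O=\{i\in P:c_i>u\}$, and let $A$ be the set taken by the slots of all groups. By \eqref{eq:fill}, the sets $P\setminus O$ and $A$ are disjoint subsets of $S$. Hence
\begin{equation}\label{eq:stall}
n(O)>n(A),\qquad\text{and}\qquad s_i\le u<c_i\ \text{ for all }i\in O .
\end{equation}

\medskip\noindent\emph{Step 2: rounds in which exploring makes progress.}
Suppose some $i\in O$ has $c_i\ge f$. Then the frontier of its group lies in $(s_i,c_i]$. At most $\OPT$ points lie in such intervals, and exploring ensures that a point is the frontier in at most $k$ rounds. So there are at most $k\cdot\OPT$ short rounds of this kind.

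\medskip\noindent\emph{Step 3: lagging checkpoints.}
Consider any other short round, with $Y$ denoting the plan before its update. We apply Lemma~\ref{lem:cert} to the part of $O$ in each group and add the results. By \eqref{eq:stall},
\[
\sum_jw_jm_j>R/16 ,
\]
where $j$ ranges over the checkpoints of all groups. In particular checkpoints exist, so $R>0$. Call $j$ \emph{lagging} if $Y(v_j)<32m_j$. The other checkpoints contribute at most $R/32$ to the sum. We can therefore choose numbers $\zeta_j\in[0,\,w_jm_j/R]$ for the lagging checkpoints with $\sum_j\zeta_j=1/32$. They satisfy
\begin{equation}\label{eq:share}
\beta_j=\frac{w_jY(v_j)}R+\frac1d\ \ge\ \zeta_j\Big(\frac{Y(v_j)}{m_j}+\frac1d\Big).
\end{equation}

\medskip\noindent\emph{Step 4: the potential.}
For a point $z$, let $\mu(z)$ count the clients of its group in the optimal sequence with $s_i<z\le2c_i-s_i$. This does not depend on the round, and $\sum_z\mu(z)=2\,\OPT$. Where $\mu(z)\ge1$, define
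\[
Q(z)=\frac{Y(z)}{\mu(z)}+\frac1d .
\]
This quantity starts at $1/d$ and never decreases.

Let $j$ be lagging, and let $z$ lie in $I_j=(v_j,\,2v_j-u]$. Every client counted in $m_j$ has $s_i\le u<z\le2v_j-u\le2c_i-s_i$. So $\mu(z)\ge m_j\ge1$. Since also $Y(z)\le Y(v_j)$, we get
\begin{equation}\label{eq:Q}
Q(z)\le\frac{Y(v_j)}{m_j}+\frac1d<33 .
\end{equation}
Define the progress at $z$ in this round as
\[
\eta(z)=\sum_{j\text{ lagging}:\ z\in I_j}\frac{\zeta_j}{v_j-u}.
\]
As $I_j$ contains $v_j-u$ points, $\sum_z\eta(z)=1/32$.

Suppose $\eta(z)>0$. By \eqref{eq:share} and \eqref{eq:Q}, investing raises $Y(z)$ by at least $\eta(z)Q(z)$. It therefore multiplies $Q(z)$ by at least $1+\eta(z)/\mu(z)\ge2^{\eta(z)/\mu(z)}$, where we use $\eta(z)/\mu(z)\le1$. By \eqref{eq:Q}, this happens only while $Q(z)<33$. So in any finite set of rounds with $\eta(z)>0$, the values $\eta(z)/\mu(z)$ of all but the last sum to at most $\log_2(33d)$. The total progress at $z$ is thus at most $\mu(z)\log_2(66d)$.

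Summing over $z$, Step 3 applies to at most $64\log_2(66d)\cdot\OPT$ rounds. Together with Step 2, this gives at most $\rho\cdot\OPT$ short rounds. \qed

\paragraph{Proof of Corollary~\ref{cor:real}.}
We run phases with $B=B_0,2B_0,4B_0,\dots$. In a phase, set $\delta=B/M$ and consider the integer instance with costs $\hat c_i=\lceil c_i/\delta\rceil$ and levels $\hat u=\lceil u/\delta\rceil$. An integer offer $p$ in this instance is implemented by the real offer $(\hat u+p)\delta-u\in[p\delta,(p+1)\delta)$. It is accepted exactly when $\hat c_i\le\hat u+p$.

The phase discards the old plans and slots, keeps the coalition, and runs the scheme for $\lfloor2\rho M\rfloor+1$ rounds. The proofs above do not use that the coalition starts empty, provided that \Fill\ can test members. It can, because $\lceil\lceil x\rceil/2\rceil=\lceil x/2\rceil$. A known rounded cost thus stays known when $\delta$ doubles, and one that was at most the level remains so.

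Slots created in the last round of a phase are never used. By Lemmas~\ref{lem:slots} and~\ref{lem:round}, a phase pays at most $\delta(40\rho M+M)\le41\rho B$. The rounded instance has optimum at most $\OPT(T)/\delta+M$. In the first phase with $B\ge\OPT(T)$, there are therefore at most $2\rho M$ short rounds, and size $T$ is reached. That phase has $B\le2\bar B$, so the total payment is at most $164\rho\bar B$.

Finally, the slots of a phase have total length $O(\rho M)$, so one pass of \Fill\ makes $O(\rho M^2)$ offers. A phase has $O(\rho M)$ passes, including restarts. \qed

\section{Appendix: Lower Bounds}
\subsection{A leasing game}
Fix an integer $b\ge2$, and put $L=2^{b-1}$, $D=b^L$ and $H=(2b)^L=2^LD$. For $0\le\ell\le L$, split $\{0,\dots,H-1\}$ into consecutive \emph{$\ell$-blocks} of length $(2b)^\ell$. We write a block as $[s,c)$ and call $c$ its end. For $\ell\ge1$, an $\ell$-block has $2b$ children, which are $(\ell-1)$-blocks.

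The $L$-block is \emph{active}. Each active block with $\ell\ge1$ independently draws $N\in\{1,\dots,b\}$ with $\Pr[N\ge j]=2^{1-j}$ and activates its first $N$ children. The active $0$-blocks are the \emph{active points}.

A player visits $t=0,\dots,H-1$ in order and learns on arrival whether $t$ is active. At $t$, the player may buy any number of items. An \emph{$\ell$-item} has size $b^\ell$ and a deadline $c\in(t,H]$ that is a multiple of $(2b)^\ell$. It costs $c-t$ and covers $[t,c)$. Every active point must be covered by total size at least $D$.

\begin{lemma}\label{lem:online}
Every randomized player pays at least $H/8$ in expectation.
\end{lemma}
\begin{proof}
We have $\E N=2(1-2^{-b})$, so the expected number of active points is at least $2^L(1-L2^{-b})=2^{L-1}$. Define the \emph{service} of an item as its size times the number of active points it covers. The expected total service must be at least $2^{L-1}D=H/2$.

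We may assume that items are bought only at active points, by postponing or dropping other purchases. It suffices to show that, conditional on the history, an item bought at an active point $t$ has expected service at most four times its price.

Given $N\ge i$, the mean of $N-i$ is at most $1$. An active $\ell$-block has at most $2^\ell$ active points in expectation. So the conditional expected number of active points from $t$ to the end of its $j$-block is at most $1+\sum_{\ell<j}2^\ell=2^j$. Also, all base-$2b$ digits of $t$ are less than $b$, so the end of this block is at distance at least $(2b)^j/2$ from $t$.

Take an $\ell$-item with deadline $c$. Let $j$ be the largest index such that the $j$-block of $t$ ends at or before $c$. Then $j\ge\ell$, and the price is at least $(2b)^j/2$. The interval $[t,c)$ lies within the $\min\{j+1,L\}$-block of $t$. The expected service is therefore at most $b^\ell2^{j+1}\le2(2b)^j$, as required.
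\end{proof}

Give each $\ell$-block the weight $2^\ell D$. Let $V$ be the least total weight of a family of disjoint blocks that covers all active points.

\begin{lemma}\label{lem:offline}
$\E V<4H/b$.
\end{lemma}
\begin{proof}
Let $2^\ell Dx_\ell$ be the expected least weight needed to cover the active points of an active $\ell$-block by blocks inside it. Then $x_0=1$. We can either use the block itself or cover its active children separately. By Jensen's inequality conditional on $N$, and since $\E N\le2$,
\[
x_\ell\le\E\min\{1,\,Nx_{\ell-1}/2\}\le x_{\ell-1}-\E\,(Nx_{\ell-1}/2-1)^+ .
\]
So the sequence is non-increasing. As $\Pr[N=b]=1/L$, it drops by at least $1/L$ whenever $x_{\ell-1}\ge4/b$. If $x_L\ge4/b$, this would happen $L$ times and give $x_L\le0$, a contradiction.
\end{proof}

\subsection{Embedding into the participation game}
\paragraph{Proof of Theorem~\ref{thm:lower}.}
Draw the active points as above. For each $\ell$ and each $\ell$-block $[s,c)$, create $D/b^\ell$ \emph{block clients} of size $b^\ell$ and cost $c$. In setting (a), there are no other clients.

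In setting (b), we add for each $t\in\{0,\dots,H-1\}$ a \emph{crowd} of $G=17HD$ clients of size $1$. In each crowd, an independent and uniformly random set of $D$ clients is \emph{marked}. The clients of crowd $t$ have cost $t$, except that the marked ones have cost $t+1$ if $t$ is active.

In both settings, let $F(t)$ be the total size of the clients with cost at most $t$, and define
\[
\kappa_t=F(t)+D\cdot\1\{t\text{ is active}\},\qquad U(K)=|\{t\in\{0,\dots,H-1\}:\kappa_t\le K\}| .
\]
The clients of the $0$-blocks ensure $F(t+1)\ge F(t)+D$. Hence $\kappa_t$ is non-decreasing, and $U(K)>t$ exactly when $K\ge\kappa_t$. We have $U(0)=0$. The full population has size $T=F(H)$ and level $H$, so it is an equilibrium. In (a), the costs do not depend on the random draw. In (b), the curve does not, because the two terms of $\kappa_t$ change by opposite amounts when $t$ becomes active. So in each setting, what the server is told reveals nothing about the draw.

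\medskip\noindent\emph{The informed server.}
We claim that $\OPT(T)\le V$. At level $t$, recruit everyone with cost at most $t$ for free. If $t<H$ and the level does not rise, then $t$ is active. In that case, take the $\ell$-block covering $t$ in an optimal family, and recruit its remaining block clients. This costs at most $(D/b^\ell)(2b)^\ell=2^\ell D$. The size is now at least $F(t)+D$, so the level rises. Each block is paid for at most once. By Lemma~\ref{lem:offline}, $\E\,\OPT(T)<4H/b$.

\medskip\noindent\emph{Setting (a).}
Let $\ALG$ be a scheme's payment until it reaches $T$. A player in the leasing game can simulate the scheme, keeping its position $t$ equal to the level. To compute $U(K)$, it advances while $\kappa_t\le K$, which requires the activity of visited points only. When the scheme recruits a client with cost $c>t$, it pays at least $c-t$, and the player buys an item of the same size with deadline $c$.

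The player leaves an active point $t$ only when $K\ge F(t)+D$. At that moment, the members with cost above $t$ have total size at least $D$, and their items cover $t$. So the player is feasible, and Lemma~\ref{lem:online} gives $\E\,\ALG\ge H/8$.

\medskip\noindent\emph{Setting (b).}
The player draws the marks itself and simulates the scheme as before. At level $t$, call an offer a \emph{probe} if it goes to a client of a crowd $t'>t$ and is at least $t'-t$. The player can determine the response to every offer except a probe of a marked client. It stops the simulation at the first such probe, or once the scheme has paid at least $H$. It then buys one $L$-item, which costs at most $H$ and covers all remaining points.

A probe of an unmarked client is accepted and costs at least $1$, so the simulation contains at most $H$ probes. Conditional on the history, the marks of a crowd $t'>t$ are uniform among its unprobed clients. Each probe therefore hits a mark with probability at most $D/(G-H)\le1/(16H)$, and the simulation stops at a mark with probability at most $1/16$. If it stops for the other reason, the final item costs at most $\ALG$. The player thus pays at most $2\,\E\,\ALG+H/16$ in expectation. By Lemma~\ref{lem:online}, $\E\,\ALG\ge H/32$.

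\medskip\noindent\emph{Conclusion.}
In both settings, the competitive ratio is at least $\E\,\ALG/\E\,\OPT(T)\ge b/128$. The instances have at most $(L+1)HD+HG\le18H^3$ clients and size ratio $D\le H$. Moreover, $\log\log(18H^3)=O(b)$. Choosing the largest $b$ with $18H^3\le\min\{M,\Delta\}$ gives $b=\Omega(\log\log\min\{M,\Delta\})$. If there is no such $b$, the bound is a constant and holds trivially. \qed

\paragraph{Proof of Theorem~\ref{thm:lowerk}.}
By Theorems~\ref{thm:groups} and~\ref{thm:lower}, it remains to prove a lower bound of $k$. Take $k$ clients of size $1$ and cost $1$, each in its own group, and let $T=k$. Run a deterministic scheme while reporting level $1$ for members and level $0$ for outsiders. The scheme must pay at least $1$ to every client. These reports agree with the fixed instance in which the $j$-th client recruited has the curve $\1\{K\ge j\}$. On that instance, an informed server pays $1$ to the $k$-th client, after which clients $1,\dots,k-1$ join in order for free. \qed

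\end{document}
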